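# The Conical Hull Intersection Property for Infinitely Many Local Interpolation Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chui, Deutsch, and Ward characterized best approximations from an intersection of convex sets having the conical hull intersection property (CHIP). They verified CHIP for the positive cone of $L_2$ and finitely many interpolation conditions. We allow countably many conditions, given by functions $x_i$ on a $\sigma$-finite measure space, each overlapping finitely many others and all but finitely many nonnegative. Suppose that admissible data vanishing on a fixed finite set of indices remain admissible when multiplied termwise by factors between 1 and 2. Then CHIP holds for all admissible data, and the best approximation to $x$ is the only $L_2$ interpolant of the form $(x+\sum\lambda_ix_i)_+\chi_\Omega$, where $\Omega$ is the joint support of the feasible functions. This condition on the data cone is necessary and sufficient for all such multipliers to be summable against the data. It holds for every finite system and for the hat functions of every locally finite triangulation. For B-splines on a biinfinite sequence of simple knots with bounded local mesh ratio, CHIP holds for all admissible data if and only if the order is at most two.

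*AMS classification:* Primary 41A65; Secondary 41A29, 41A15.

*Key words and phrases:* Conical hull, Data cone, Infinite constrained interpolation, B-spline.

## 1. Introduction

Shape-preserving interpolation leads to the problem

$$\inf\{\|x-k\| \mid k\in K\},\qquad K=\bigcap_iK_i,$$

where the $K_i$ are closed convex subsets of a Hilbert space. Typically one of them is a cone $C$ expressing the shape, and another is the variety $V$ determined by conditions $\langle k,x_i\rangle=d_i$. The family $\{K_i\}$ has *property CHIP* if $\overline{\operatorname{con}}(K-k)=\bigcap_i\overline{\operatorname{con}}(K_i-k)$ for every $k\in K$. The main theorem of Chui, Deutsch, and Ward [3, Theorem 2.1] says that, under CHIP, a point $k_0\in K$ solves the problem exactly when

$$x-k_0\in\overline{\sum_i(K_i-k_0)^0}. \tag{1.1}$$

To use it one must verify CHIP and then identify the closure. For the positive cone of $L_2$ and finitely many conditions, [3, Theorems 4.1 and 4.2] gives CHIP and an explicit solution for all data, extending [7]. For infinitely many conditions, [3, Section 5] assumes a bound on the multipliers of the finite subproblems, or treats one special data sequence.

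The finite case is now well understood. Deutsch, Li, and Ward [4] handled every closed convex set $C$ and all data by passing to a face of $C$; see also Lewis [6]. Wachsmuth [10] studied tangent cones of pointwise bounded sets cut by finitely many hyperplanes in many function spaces. For infinitely many conditions, Léonard [5] characterized the solution when the data lie in the intrinsic core of the data set, and Nutz [8] treated two prescribed marginals. For the infinite systems of Sections 4 and 5, the intrinsic core is empty.

In this paper we verify CHIP and identify the closure in (1.1) for a class of infinite systems, with no assumption on $x$ or on the admissible data. The hypothesis, which we call *scalability*, concerns only the data cone and is vacuous for finite systems. We also show that the extension is false without some such hypothesis, already for quadratic splines with integer knots.

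Section 2 gives a dual cone formula that needs neither CHIP nor a closure. It applies to a product of convex sets cut by constraints of finite rank, finitely many of which involve each factor. Section 3 specializes it to interpolation. Section 4 contains the main result, Theorem 4.1, and a converse. Section 5 applies these to hat functions and to B-splines, and Section 6 records some limitations.

All spaces are real. We write $S^0=\{z\mid\langle z,s\rangle\le0\text{ for all }s\in S\}$, $\operatorname{con}S$ for the convex cone generated by $S$, and $P_S$ for the metric projection. Thus, for $k_0\in K$, $k_0=P_K(x)$ if and only if $x-k_0\in(K-k_0)^0$. Also $f_\pm=\max\{\pm f,0\}$ and $\operatorname{supp}f=\{f\neq0\}$. Statements about measurable functions and sets hold up to null sets.

## 2. Dual Cones and Faces

A *face* of a convex set $P$ is a convex subset that contains the endpoints of a segment in $P$ whenever it contains an inner point of that segment. If $Q\subset P$ is nonempty and convex, the smallest face containing $Q$ has the standard description

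$$\operatorname{face}(P,Q)=\{p\in P\mid\theta p+(1-\theta)p'\in Q\text{ for some }p'\in P,\ 0<\theta<1\}. \tag{2.1}$$

We need an algebraic form of the Hahn–Banach theorem.

**Lemma 2.1.** *Let $R$ be a convex cone in a vector space, and let $L$ be a linear map into a vector space $W$ such that $L(R)$ is a subspace. If a linear functional $\varphi$ is nonpositive on $R\cap\ker L$, then $\varphi+\ell\circ L\le0$ on $R$ for some linear functional $\ell$ on $W$.*

**Proof.** For $e\in L(R)$ put $p(e)=\inf\{-\varphi(h)\mid h\in R,\ Lh=e\}$. Choosing $h'\in R$ with $Lh'=-e$ gives $p(e)\ge\varphi(h')$. So $p$ is finite and sublinear. Take a linear minorant of $p$ and extend it to $W$. ■

Let $X=\bigoplus_nX_n$ be a countable orthogonal sum of Hilbert spaces, with projections $\pi_n$. Let $C_n\subset X_n$ be closed and convex, and set

$$C=\{c\in X\mid\pi_nc\in C_n\text{ for all }n\}.$$

For $i$ in a countable set $I$, let $A_i\colon X\to\mathbf R^{m_i}$ be bounded and linear, let $D_i\subset\mathbf R^{m_i}$ be closed and convex, and put $K_i=A_i^{-1}(D_i)$. Assume that *each $X_n$ is annihilated by all but finitely many $A_i$*, and that $K=C\cap\bigcap_iK_i$ is nonempty. Put

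$$F_n=\operatorname{face}(C_n,\pi_nK),\qquad G_i=\operatorname{face}(D_i,A_iK).$$

**Theorem 2.1.** *In this setting, let $x\in X$ and $k_0\in K$. Then $k_0=P_K(x)$ if and only if there are $y_i\in(G_i-A_ik_0)^0$ such that the finite sums $w_n=\sum_i\pi_nA_i^*y_i$ satisfy*

$$\pi_n(x-k_0)-w_n\in(F_n-\pi_nk_0)^0\quad\text{for all }n, \tag{2.2}$$

*and, with both series absolutely convergent,*

$$\sum_n\langle w_n,k-k_0\rangle\le\sum_i\langle y_i,A_i(k-k_0)\rangle\quad\text{for all }k\in K. \tag{2.3}$$

**Proof.** Write $z=x-k_0$. If the conditions hold and $h\in K-k_0$, then

$$\langle z,h\rangle\le\sum_n\langle w_n,h\rangle\le\sum_i\langle y_i,A_ih\rangle\le0.$$

Conversely, let $k_0=P_K(x)$. Put $W=\prod_i\mathbf R^{m_i}$ and $P=C\times\prod_iD_i$, and define $L\colon X\times W\to W$ by $L(c,e)=(A_ic-e_i)_i$. The set $Q=P\cap\ker L$ consists of the points $\hat k=(k,(A_ik)_i)$ with $k\in K$. Let $\Phi=\operatorname{face}(P,Q)$ and $R=\operatorname{con}(\Phi-\hat k_0)$. By (2.1), the cone $L(R)$ is symmetric, hence a subspace. Also $R\cap\ker L=\operatorname{con}(Q-\hat k_0)$. Lemma 2.1 gives a linear functional $\ell$ with

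$$\langle z,h\rangle+\ell(L(h,e))\le0\quad\text{for }(h,e)\in R. \tag{2.4}$$

Let $-y_i$ represent the restriction of $\ell$ to the $i$th factor of $W$.

Regard the $\pi_nc$ and the $e_i$ as the coordinates of $(c,e)$. If any set of coordinates of a point $f\in\Phi$ is replaced by those of $\hat k_0$, the new point lies in $\Phi$. Indeed, it and the point obtained from the complementary set both lie in $P$, and their midpoint is $(f+\hat k_0)/2\in\Phi$.

Let $b\in F_n$. By (2.1), putting $b$ in the $n$th coordinate of a suitable $\hat k$ gives a point of $\Phi$. By the preceding paragraph, $(b-\pi_nk_0,0)\in R$. Its image under $L$ has finite support, so (2.4) gives (2.2). The same argument for $b\in G_i$ gives $y_i\in(G_i-A_ik_0)^0$.

Finally, number both index sets by positive integers, and let $h=k-k_0$ with $k\in K$. Setting the coordinates of $\hat k-\hat k_0$ with $n\le m$ or $i\le m$ equal to zero leaves an element of $R$. Since $L(\hat k-\hat k_0)=0$, (2.4) yields

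$$\sum_{n\le m}\langle w_n,h\rangle-\sum_{i\le m}\langle y_i,A_ih\rangle\le-\sum_{n>m}\langle z,\pi_nh\rangle\longrightarrow0.$$

Here $\langle w_n,h\rangle\ge\langle z,\pi_nh\rangle$, an absolutely summable lower bound, and $\langle y_i,A_ih\rangle\le0$. Hence both series converge absolutely and (2.3) holds. ■

**Remark.** For finite $I$, condition (2.3) is automatic. The passage to minimal faces is the facial reduction of Borwein and Wolkowicz [2]; for the resulting normal cone calculus in $\mathbf R^n$, see Scott [9]. Multipliers in an algebraic dual appear in [5]. Condition (2.3) plays the role of the transversality condition of infinite horizon optimization [11]. Our main task below is to decide when it can be omitted.

## 3. Best Constrained Interpolation with Series Multipliers

Keep $X$ and $C$ as in Section 2. Let $\{x_i\mid i\in I\}\subset X$, where each $X_n$ is orthogonal to all but finitely many $x_i$. Define $A\colon X\to\mathbf R^I$ by $Ac=(\langle c,x_i\rangle)_i$. The elements of $AC$ are the *admissible data*. For admissible $d$, put $V=A^{-1}(d)$ and $K=C\cap V$. Taking $D_i=\{d_i\}$ and $\lambda_i=-y_i$ in Theorem 2.1 gives the following.

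**Theorem 3.1.** *In this setting, a point $k_0\in K$ equals $P_K(x)$ if and only if there is $\lambda\in\mathbf R^I$ such that, with $u_n=\sum_i\lambda_i\pi_nx_i$,*

$$\pi_nk_0=P_{F_n}(\pi_nx+u_n)\quad\text{for all }n,$$

*and $\sum_n\langle u_n,k-k_0\rangle$ converges absolutely to a nonnegative number for every $k\in K$.*

With one summand and finite $I$, this is the perturbation formula of [4]. The next result is a weighted counterpart of the interior data point condition of [3].

**Proposition 3.1.** *Suppose there are weights $\omega_i>0$ such that $d+e$ is admissible whenever $|e_i|\le\omega_i$ for all $i$. Then $F_n=C_n$ for all $n$, and the multiplier in Theorem 3.1 can be chosen with $\sum\omega_i|\lambda_i|<\infty$.*

**Proof.** Let $f\in C$ differ from $k_0$ in only one summand. Then $Af-d$ has finite support, so $d-\varepsilon(Af-d)=Af'$ for some $\varepsilon>0$ and $f'\in C$. Since $(\varepsilon f+f')/(1+\varepsilon)\in K$, we get $F_n=C_n$.

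In the Banach space of sequences with norm $\sup|e_i|/\omega_i$, consider

$$Z_m=\{e\mid d\pm e=Ac^\pm\text{ for some }c^\pm\in C\text{ with }\|c^\pm\|\le m\}.$$

These sets are convex, symmetric, and closed by weak compactness, and they cover the unit ball. By Baire's theorem some $Z_m$ contains a closed ball of radius $\delta>0$ about $0$. For $e\in Z_m$ the midpoint of $c^+$ and $c^-$ lies in $K$. So (2.4) applies to $(c^+-k_0,0)$ and gives $\ell(e)\le\|x-k_0\|(m+\|k_0\|)$. Take $e_i=\delta\omega_i\operatorname{sgn}\lambda_i$ on an arbitrary finite set and $e_i=0$ elsewhere. ■

## 4. Best Positive Interpolation from Local Systems

Let $\mu$ be a $\sigma$-finite measure on $T$, let $X=L_2(\mu)$, and let $C=\{c\in X\mid c\ge0\}$. Then $AC$ is the *data cone*.

**Definition.** A countable system $\{x_i\mid i\in I\}\subset X$ is *local* if each $\operatorname{supp}x_i$ meets only finitely many $\operatorname{supp}x_j$, and all but finitely many $x_i$ are nonnegative.

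Its data cone is *scalable* if there is a finite set $I_0\subset I$ such that

$$d\in AC,\quad d_i=0\ (i\in I_0),\quad1\le\theta_i\le2\ (i\in I)\quad\Longrightarrow\quad(\theta_id_i)_i\in AC.$$

Applying this twice and halving, we may use any factors $\theta_i\in[\frac12,2]$. Every finite system is local and has a scalable data cone, with $I_0=I$.

A local system can be arranged in layers. Choose finite sets $I_1\subset I_2\subset\cdots$ with union $I$ such that $I_{n+1}$ contains every $j$ for which $x_j$ overlaps some $x_i$ with $i\in I_n$. The *level* of $i$ is the least $n\ge1$ with $i\in I_n$. Overlapping functions have levels differing by at most one.

Let $T_0$ be the set where all $x_i$ vanish. For $n\ge1$, let $T_n$ be the set where the least level of a nonvanishing $x_i$ is $n$. Only levels $n$ and $n+1$ occur on $T_n$, and a function of level $n$ is supported in $T_{n-1}\cup T_n$. Thus Section 3 applies with $X_n=L_2(T_n)$, and every series $u=\sum\lambda_ix_i$ is a finite sum at almost every point.

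For admissible $d$, let $\Omega$ be the essential union of the supports of the elements of $K$. A countable convex combination gives $k^*\in K$ with support $\Omega$. For $k_0\in K$ we study the representation

$$k_0=(x+u)_+\chi_\Omega,\qquad u=\sum_i\lambda_ix_i. \tag{4.1}$$

With $z=x-k_0$, it is equivalent to

$$z+u=0\ \text{ on }\operatorname{supp}k_0,\qquad z+u\le0\ \text{ on }\Omega. \tag{4.2}$$

**Lemma 4.1.** *Let the system be local, $x\in X$, and $k_0\in K$.*

(1) *If $k_0=P_K(x)$, then (4.1) holds for some $\lambda\in\mathbf R^I$.*

(2) *If (4.1) holds and $\sum|\lambda_id_i|<\infty$, then $k_0=P_K(x)$.*

**Proof.** (1) The elements of $F_n$ vanish off $\Omega$, and $F_n$ contains every $f\in X_n$ with $0\le f\le\beta k^*$ for some $\beta>0$. Its closure is therefore the positive cone of $L_2(T_n\cap\Omega)$. Apply Theorem 3.1.

(2) For $k\in K$ we have $\int|x_i|k\,d\mu=d_i$ for all but finitely many $i$. By Fubini's theorem, $uk$ is integrable and $\int uk\,d\mu=\sum\lambda_id_i$. Hence $\int u(k-k_0)\,d\mu=0$. Since $(z+u)(k-k_0)\le0$ by (4.2), it follows that $\langle z,k-k_0\rangle\le0$. ■

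In the next two proofs, fix $n_0\ge2$ so that every index of level at least $n_0-1$ lies outside $I_0$ and has $x_i\ge0$.

**Lemma 4.2.** *Let the system be local with a scalable data cone. If $k_0\in K$ satisfies (4.1) for some $x\in X$, then $\sum|\lambda_id_i|<\infty$.*

**Proof.** Put $g=k_0+|x|$. By (4.2), $u\le g$ on $\Omega$ and $|u|\le g$ on $\operatorname{supp}k_0$.

Fix a residue class modulo 3, and let $n$ range over its members with $n\ge n_0$. Let $k$ equal $k_0$ on the union of these $T_n$ and zero elsewhere. Let $J_n$ be the set of indices of level $n$ or $n+1$. Then $Ak$ is supported in $\bigcup J_n$, and in particular vanishes on $I_0$.

Set $\theta_i=2$ if $\lambda_i>0$ and $\theta_i=1$ otherwise. Scalability gives $k',k''\in C$ with

$$\langle k',x_i\rangle=\theta_i\langle k,x_i\rangle,\qquad\langle k'',x_i\rangle=(1-\theta_i/4)\langle k,x_i\rangle\qquad(i\in I).$$

Then $k_0-k+k''+k'/4\in K$, so $\operatorname{supp}k'\subset\Omega$.

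The sets $U_n=\bigcup_{i\in J_n}\operatorname{supp}x_i$ are pairwise disjoint. An $x_i$ with $i\notin J_n$ that does not vanish on $U_n$ has level $n-1$ or $n+2$. It is nonnegative and orthogonal to $k$ and $k'$, so both vanish on its support. Consequently,

$$\sum_{i\in J_n}(\lambda_i)_+\langle k,x_i\rangle=\sum_{i\in J_n}\lambda_i\langle k'-k,x_i\rangle=\int_{U_n}u(k'-k)\,d\mu\le\int_{U_n}g(k'+k)\,d\mu.$$

Sum over $n$ and over the three residue classes. Writing $\sum'$ for summation over indices of level greater than $n_0$, we obtain $\sum'(\lambda_i)_+d_i<\infty$.

The function $\sum'(\lambda_i)_-x_i$ differs from $\sum'(\lambda_i)_+x_i-u$ by a finite combination of the $x_i$. Since $\int|u|k_0\,d\mu<\infty$, integration against $k_0$ gives $\sum'(\lambda_i)_-d_i<\infty$. Only finitely many indices remain. ■

**Lemma 4.3.** *Let the system be local with a scalable data cone. If $k_0,k_1\in C$ have the same support, then the data $Ak_0$ and $Ak_1$ determine the same set $\Omega$.*

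**Proof.** Let $\Omega$ belong to $Ak_0$, and let $k\in C$ satisfy $Ak=Ak_1$. By symmetry, it suffices to show that $W\cap\operatorname{supp}k\subset\Omega$ for $W=T_0\cup\dots\cup T_n$ and every $n\ge n_0$.

The functions supported in $W$ and dominated by a multiple of $k_0$ form a dense subspace of $L_2(W\cap\operatorname{supp}k_0)$. Only finitely many $x_i$ are nonzero on $W$, so this subspace and its closure have the same image under $A$. Hence there is $h$ with $|h|\le\beta k_0$ and $Ah=A(k_1\chi_W)$. Put

$$e=A(k\chi_W-h)=A((k-k_1)\chi_W).$$

Then $e_i=0$ unless $i$ has level $n+1$. For such an $i$, if $\langle k_0,x_i\rangle=0$, then $k_1$ and $k$ vanish on $\operatorname{supp}x_i$, and again $e_i=0$.

The data of $c=\frac12k_0\chi_{T_n\cup T_{n+1}}$ vanish on $I_0$ and equal $\frac12Ak_0$ on level $n+1$. By scalability, for small $\varepsilon>0$ there is $c'\in C$ with $Ac'=Ac-\varepsilon e$. If also $\varepsilon\beta\le\frac12$, then

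$$k_0-c+c'+\varepsilon(k\chi_W-h)\ge\varepsilon k\chi_W,$$

and the left side has data $Ak_0$. ■

We can now prove the main result.

**Theorem 4.1.** *Let $\mu$ be $\sigma$-finite, and let $\{x_i\}\subset L_2(\mu)$ be a local system with a scalable data cone. Then $\{C,V\}$ has property CHIP for every admissible $d$. Moreover, for $x\in L_2(\mu)$ and $k_0\in K$, the following are equivalent:*

(1) $k_0=P_K(x)$;

(2) $x-k_0\in\overline{C^0\cap k_0^\perp+\operatorname{span}\{x_i\}}$;

(3) $k_0=(x+\sum_i\lambda_ix_i)_+\chi_\Omega$ *for some* $\lambda\in\mathbf R^I$.

*Every $\lambda$ satisfying* (3) *has $\sum|\lambda_id_i|<\infty$.*

**Proof.** Lemmas 4.1 and 4.2 give the last assertion and the equivalence of (1) and (3), for all admissible data.

To prove CHIP, fix $k_0\in K$ and let $h\in\overline{\operatorname{con}}(C-k_0)$ satisfy $Ah=0$. By the bipolar theorem, we must show that $\langle z,h\rangle\le0$ for every $z\in(K-k_0)^0$. For such a $z$ we have $k_0=P_K(k_0+z)$, so (4.2) holds for some $\lambda$.

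Since $h\ge0$ off $\operatorname{supp}k_0$, the function $k_1=k_0+h_-$ has the same support as $k_0$. Let $K'=\{c\in C\mid Ac=Ak_1\}$. By Lemma 4.3, (4.2) holds for $k_1$ and $K'$ with the same $z$ and $\lambda$. The implication (3)⇒(1), applied to the new data, gives $z\in(K'-k_1)^0$. But $k_1+h=k_0+h_+$ belongs to $K'$. Thus $\langle z,h\rangle\le0$.

Finally, $(C-k_0)^0=C^0\cap k_0^\perp$ and $(V-k_0)^0=\overline{\operatorname{span}}\{x_i\}$. The equivalence of (1) and (2) is now (1.1). ■

The hypothesis on the data cone is exactly what the last assertion requires, even when $x=0$.

**Theorem 4.2.** *Let the system be local. Its data cone is scalable if and only if $\sum|\lambda_i\langle u_+,x_i\rangle|<\infty$ for every series $u=\sum\lambda_ix_i$ with $u_+\in L_2(\mu)$.*

**Proof.** For the data $d=Au_+$ we have $u_+=u_+\chi_\Omega\in K$. So Lemma 4.2 gives the "only if" part.

Assume the summability condition, and write $v=\sum(\lambda_i)_+x_i$. We claim that there are a constant $\gamma$ and a finite set $J$, outside which $x_i\ge0$, such that

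$$\langle v,u_+\rangle\le\gamma\|u_+\|^2 \tag{4.3}$$

for every finitely supported $\lambda$ vanishing on $J$.

If not, locality lets us choose finite combinations $u^{(n)}$ of nonnegative $x_i$, with no overlap between the functions used for different $n$, such that $\langle v^{(n)},u^{(n)}_+\rangle>4^n\|u^{(n)}_+\|^2$. Normalize them by $\|u^{(n)}_+\|=2^{-n}$. Their sum $u$ has $u_+\in L_2$ and $\sum(\lambda_i)_+\langle u_+,x_i\rangle=\infty$, a contradiction.

For $\lambda$ as in (4.3), put $f(s)=\|(u+sv)_+\|^2$. Applying (4.3) to $u+sv$ gives $f'(s)=2\langle v,(u+sv)_+\rangle\le2\gamma f(s)$ for $s\ge0$. Hence $\|(u+v)_+\|\le e^\gamma\|u_+\|$. If $d=Ak$ with $k\in C$, and $1\le\theta_i\le2$, then

$$\sum\lambda_i\theta_id_i\le\langle u+v,k\rangle\le e^\gamma\|k\|\,\|u_+\|.$$

So $u\mapsto\sum\lambda_i\theta_id_i$ is well defined on $\operatorname{span}\{x_i\mid i\notin J\}$. By the Hahn–Banach theorem it extends to $L_2$ with the same sublinear bound. The extension is represented by some $k'\in C$, and $\langle k',x_i\rangle=\theta_id_i$ for $i\notin J$.

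Let $I_0$ consist of $J$ and all indices whose functions overlap some $x_j$ with $j\in J$. Suppose $d$ vanishes on $I_0$. Redefining $k'$ to be zero on $\bigcup_{j\in J}\operatorname{supp}x_j$ gives an element of $C$ with data $(\theta_id_i)_i$. ■

**Remarks.** (1) For finite $I$ and $\sigma$-finite $\mu$, Theorem 4.1 gives Theorem 4.1 of [3] and the formula of its Theorem 4.2, with the factor $\chi_\Omega$.

(2) If a local system has infinitely many nonzero members, its data cone has empty intrinsic core. To see this, normalize infinitely many nonnegative $x_i$ with disjoint supports. Given admissible $d$, Bessel's inequality provides a subsequence with $d_{i_n}\le4^{-n}$. For $c=\sum2^{-n}x_{i_n}\in C$ and any $\varepsilon>0$, the vector $d-\varepsilon Ac$ is negative at some $i_n$, so it is not admissible. Thus neither [3, Lemma 3.1] nor the characterization in [5] applies.

## 5. Infinite Spline Interpolation

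Let $T\subset\mathbf R^m$, with Lebesgue measure, be the union of a conforming triangulation by countably many nondegenerate simplices, each vertex belonging to finitely many of them. The *hat function* of a vertex is continuous on the triangulation, affine on each simplex, equal to 1 at that vertex, and 0 at the others. No condition is placed on the shapes or sizes of the simplices.

**Theorem 5.1.** *The hat functions of such a triangulation form a local system with a scalable data cone. Hence all conclusions of Theorem 4.1 hold for them.*

**Proof.** Locality is clear. Let $k\in C$ and assign a factor $\theta_i\in[1,2]$ to each vertex. On a simplex $\Delta$ the nonzero hat functions are the barycentric coordinates $b_0,\dots,b_m$. Put $w=\sum_j\theta_jb_j$, and define a projective map $\Psi$ of $\Delta$ onto itself by

$$b_j(\Psi t)=\theta_jb_j(t)/w(t).$$

Its Jacobian is $J=w^{-(m+1)}\prod_j\theta_j\ge2^{-(m+1)}$. Define $k'$ on $\Delta$ by $k'\circ\Psi=wk/J$. A change of variables gives

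$$\int_\Delta k'b_j=\theta_j\int_\Delta kb_j,\qquad\int_\Delta(k')^2=\int_\Delta\frac{w^2k^2}{J}\le2^{m+3}\int_\Delta k^2.$$

Summing over the simplices, we find that $k'\in C$ has data $(\theta_i\langle k,x_i\rangle)_i$. ■

For $m=1$, the moments of $f''$ against the hat functions are positive multiples of the second divided differences of $f$. Theorem 5.1 therefore characterizes the convex interpolant minimizing $\|f''\|_2$ for arbitrary biinfinite knots and all admissible data. Proposition 5.1 of [3] concerns integer knots and one special data sequence, for which it asserts $\lambda\in l_2$. That last feature does not extend.

**Example 5.1.** For the hat functions on the integers, let $\lambda_{2j}=2^{-|j|}$ and $\lambda_{2j+1}=-2^{|j|}$. Then $u_+\in L_2(\mathbf R)$, so $u_+=P_K(0)$ for its own data by Theorem 5.1. Since $u>0$ on part of every knot interval, no other linear spline with these knots has the same positive part. Yet $u\notin L_2$ and $\lambda$ is unbounded.

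We turn to higher orders. Let $(t_j)_{j\in\mathbf Z}$ be strictly increasing, and let $T=(\inf t_j,\sup t_j)$. Let $x_j$ be the B-spline of order $r$ supported on $[t_j,t_{j+r}]$, normalized by $\sum x_j=1$. A *spline* is any series $\sum\lambda_jx_j$. Assume that the local mesh ratio is bounded:

$$\Lambda^{-1}\le\frac{t_{j+1}-t_j}{t_j-t_{j-1}}\le\Lambda\qquad(j\in\mathbf Z). \tag{5.1}$$

**Theorem 5.2.** *For B-splines of order $r$ on knots satisfying (5.1), the following are equivalent:*

(1) $r\le2$;

(2) *the data cone is scalable;*

(3) *$\{C,V\}$ has property CHIP for all admissible data;*

(4) *whenever $u$ is a spline with $u_+\in L_2$, the function $u_+$ has least norm among the nonnegative functions with the same data.*

*For $r\ge3$, both* (3) *and* (4) *fail for some strictly positive data.*

**Proof.** For $r=1$ the supports are disjoint and scalability is immediate. For $r=2$ it is Theorem 5.1. By Theorem 4.1, (2) implies (3) and (4). It remains to prove the last assertion, so let $r\ge3$. Below, $c$ and $c'$ denote positive constants independent of $n$ and of the variable spline $w$.

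*Step 1. A recurrence.* For $n\ge0$ put $L_n=t_{2n+2}-t_{2n}$, and for a function $w$ write

$$w_n(\tau)=L_n^{1/2}w(t_{2n}+L_n\tau),\qquad0\le\tau\le1.$$

This rescaling preserves inner products. The middle knot becomes a point $a_n\in[\delta,1-\delta]$, where $\delta=1/(1+\Lambda)$. If $w$ is a spline, then

$$w_n(\tau)=\sum_{i=0}^{r-2}y_i\tau^i+\alpha\tau^{r-1}+\beta(\tau-a_n)_+^{r-1}.$$

Put $Y_n(w)=(y_0,\dots,y_{r-2})$. For $0<\varepsilon<\delta/2$, put $p_n=a_n+\varepsilon$ and $\eta_n(w)=(w_n(p_n),w_n'(p_n))$.

The equations expressing $(\alpha,\beta)$ through $Y_n$ and $\eta_n$ have determinant $(r-1)a_n(p_n\varepsilon)^{r-2}\ne0$. Since $w\in C^{r-2}$, the $i$th coordinate of $Y_{n+1}(w)$ is $(L_{n+1}/L_n)^{i+1/2}w_n^{(i)}(1)/i!$. Therefore

$$Y_{n+1}(w)=B_nY_n(w)+E_n\eta_n(w), \tag{5.2}$$

where, for fixed $\varepsilon$, the matrices $B_n$ and $E_n$ are bounded in $n$.

To estimate $B_n$, let $\eta_n(w)=0$, drop the subscript from $a_n$ and $p_n$, and put $q(\xi)=\sum y_i\xi^{r-1-i}$. The function

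$$\psi(\xi)=\xi^{r-1}w_n(1/\xi)=q(\xi)+\alpha+\beta(1-a\xi)_+^{r-1},\qquad\xi\ge1,$$

vanishes with its derivative at $1/p$. Thus

$$\beta=\frac{q'(1/p)}{(r-1)a}\Big(\frac p\varepsilon\Big)^{r-2},\qquad\alpha=-q(1/p)-\beta\Big(\frac\varepsilon p\Big)^{r-1}. \tag{5.3}$$

If $Y_n(w)$ is a unit coordinate vector, then as $\varepsilon\to0$ the number $\alpha$ stays bounded and $\beta\to\infty$, uniformly in $n$. This is where $r\ge3$ is used. Since $1-a\ge\delta$, we can fix $\varepsilon$ so that all entries of all $B_n$ lie in one bounded interval $[4,M]$.

*Step 2. A growing spline with double zeros.* Given $\kappa>0$, define a spline $s$ to the right of $t_0$ by

$$Y_0(s)=(\kappa,\dots,\kappa),\qquad\eta_n(s)=0\quad(n\ge0).$$

Extend it to $T$ by giving $x_j$ the coefficient zero for $j\le-r$. Let $\rho_n=s_n(0)$. By (5.2), the coordinates of $Y_n(s)$ are positive and at most $M\rho_n$, and those of $Y_{n+1}(s)$ are at least $4\rho_n$. In particular, $\rho_n\ge4^n\kappa$.

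For $w=s$ we have $\beta>0$ in (5.3), so $\psi(\xi)-\rho_n\xi^{r-1}$ is convex. Compare it with its tangent at $1/p_n$ and multiply by $\tau^{r-1}$, where $\xi=1/\tau$. With $\zeta=\tau/p_n$, this gives

$$s_n(\tau)\ge\rho_n\big[1-(r-1)\zeta^{r-2}+(r-2)\zeta^{r-1}\big]=\rho_n(1-\zeta)^2\sum_{i=0}^{r-3}(i+1)\zeta^i.$$

Together with (5.3) and Taylor's formula, we obtain

$$s_n(\tau)\ge\rho_n(\tau-p_n)^2\ \text{ on }[0,1],\qquad s_n(\tau)\le c\rho_n(\tau-p_n)^2\ \text{ on }[p_n,1]. \tag{5.4}$$

*Step 3. The data.* Let

$$\phi=\sum_j\gamma_j(t_{j+r}-t_j)^{-1/2}x_j,$$

where $\gamma_j=1$ for $j>-r$ and $\gamma_j=2^j$ otherwise. Then $\phi$ is positive on $T$ and square integrable to the left of $t_0$. By (5.1), the functions $\phi_n$ lie between two positive constants, and so the vectors $Y_n(\phi)$ are bounded.

Choose $\kappa$ so small that $u=\phi-s$ is positive for $t\le t_0$, and put $k_0=u_+$. By (5.4),

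$$\int_{t_{2n}}^{t_{2n+2}}k_0^2\le c\rho_n^{-1/2},$$

so $k_0\in L_2$. Since $u_n(p_n)>0$ for all $n$, the data $d=Ak_0$ are strictly positive.

Again by (5.4), $u_n$ is bounded below by a positive constant on $[p_n,p_n+\omega_n]\subset[p_n,1]$, where $\omega_n$ is a small fixed multiple of $\rho_n^{-1/2}$. For any spline $w$, the function $w_n$ is a polynomial of degree less than $r$ on this interval. Its $L_1$-norm there is therefore at least $c'\omega_n^2|\eta_n(w)|$. Hence

$$\sum_{n\ge0}\frac{|\eta_n(w)|}{\rho_n}\le c\int_T|w|k_0. \tag{5.5}$$

*Step 4. Failure of (4).* Suppose that $k_0=P_K(0)$. If $b\in L_\infty$ and $A(bk_0)=0$, then $k_0\pm\sigma bk_0\in K$ for small $\sigma$. Thus $\int ubk_0=\int bk_0^2=0$. By the Hahn–Banach theorem in $L_1(k_0\,dt)$, there are finite combinations $v$ of the $x_j$ for which $\int|u-v|k_0$ is arbitrarily small.

Put $w=\phi-v=s+(u-v)$. Since $k_0$ is bounded below by a positive constant on $[t_{-1},t_0]$, we can arrange that $Y_0(w)\ge\frac12Y_0(s)$ coordinatewise. Since $\eta_n(w)=\eta_n(u-v)$, the sum in (5.5) for $w$ can also be made as small as we please. By Step 2,

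$$E_n\eta_n(w)\ge-c\,\frac{|\eta_n(w)|}{\rho_n}\,Y_{n+1}(s)$$

coordinatewise. The matrices $B_n$ are positive, so iteration of (5.2) gives, for suitable $v$ and all $N$,

$$Y_N(w)\ge\Big(\frac12-c\sum_{n<N}\frac{|\eta_n(w)|}{\rho_n}\Big)Y_N(s)\ge\frac14Y_N(s).$$

The right side is unbounded. But $Y_N(w)=Y_N(\phi)$ for large $N$, and this is bounded. Hence $k_0\ne P_K(0)$.

*Step 5. Failure of (3).* Write $u=\sum\lambda_jx_j$, and put

$$k_1=\frac{k_0^2}{(1+k_0)(1+\sum|\lambda_j|x_j)},\qquad K'=\{f\in C\mid Af=Ak_1\}.$$

Then $k_1\in C$ has the same support as $k_0$, its data are strictly positive, and $\sum|\lambda_j|\langle k_1,x_j\rangle\le\|k_0\|^2$. For $z=-k_0$, the function $z+u$ vanishes on $\operatorname{supp}k_1$ and is nonpositive on $T$. By Lemma 4.1(2), $z\in(K'-k_1)^0$.

On the other hand, $h=P_K(0)-k_0$ satisfies $Ah=0$ and $h\ge0$ off $\operatorname{supp}k_1$. The functions $\max\{h,-Nk_1\}$ converge to $h$ in $L_2$, so $h\in\overline{\operatorname{con}}(C-k_1)$. By Step 4,

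$$\langle z,h\rangle=\|k_0\|^2-\langle k_0,P_K(0)\rangle>0.$$

Thus $h\notin\overline{\operatorname{con}}(K'-k_1)$, and CHIP fails for the data $Ak_1$. ■

**Remarks.** (1) Step 5 shows that (1.1) itself fails at $k_1$ for $x=k_1+z$. The phenomenon is caused by the sign constraint. Without it, a square integrable spline is determined by its B-spline moments; see de Boor [1].

(2) For every order and every strictly increasing knot sequence, Theorem 3.1 still characterizes $P_K(x)$. Suppose, in addition, that all $d_j>0$ and that, for some $\delta>0$, $d+e$ is admissible whenever $|e_j|\le\delta d_j$ for all $j$. Then Proposition 3.1 and Lemma 4.1 show that $P_K(x)$ is the only element of $K$ of the form $(x+\sum\lambda_jx_j)_+$ with $\sum|\lambda_j|d_j<\infty$.

## 6. Final Remarks

Theorem 2.1 dispenses with CHIP by using the product structure of $C$ and the finite rank of the other constraints. It makes no assertion about arbitrary families of convex sets.

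For local systems, scalability is equivalent to the automatic summability of the multipliers. We have proved it equivalent to CHIP for all data only for the B-spline systems of Theorem 5.2. The mesh condition (5.1) is not needed for $r\le2$. We do not know whether the counterexample for $r\ge3$ persists without it.
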